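# A Rank Threshold for Testing the Bradley-Terry-Luce Model with Semi-Random Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semi-random adversary may raise the sampling probability of any pair of items above a base rate $p$. This is known to do essentially no harm to estimation in the Bradley-Terry-Luce (BTL) model. We ask whether the extra comparisons can conceal that the model is false. Consider $n$ items with bounded dynamic range, $k\ge2$ comparisons per sampled pair, and $np\ge C\log^3(nk)$. The alternatives have a log-odds matrix of rank at most $r$, and their largest deviation from BTL is within a constant factor of their root-mean-square deviation. We prove that the squared minimax testing threshold has order
$$\frac1{nk\sqrt p}\sqrt{1+\frac r{np}},$$
whereas under uniform sampling it has order $1/(nk\sqrt p)$ at every rank. The adversary is therefore harmless exactly when $r=O(np)$. The upper bound rests on a new edge reweighting. The test knows $p$ and $r$, and we give efficient versions when $r\le c\sqrt{np}$ or $r\asymp n$.

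## 1 Introduction

The BTL model explains pairwise comparisons by giving each item one score. Comparison data are rarely sampled uniformly, which motivates the semi-random model studied by Lee, Makur and Singh [1]. Each pair $(i,j)$ is observed independently with an unknown probability $q_{ij}\in[p,1]$. Those authors analyze spectral ranking in this model and reweight the edges to repair the spectral gap. Later work showed that the unweighted estimators already attain the uniform-sampling rate up to a logarithm [2, 3]. If the BTL model is true, the adversary can thus do little.

This leaves the question of how one would know that the model is true. *Can an adversary who only adds honest comparisons hide a violation of the BTL model, and can reweighting expose it again?*

The adversary's natural strategy is dilution. It oversamples the pairs on which the model fits, which adds noise to a goodness-of-fit statistic and no signal. The statistician would like to discard these edges but does not know which they are. We show that the outcome is decided by the rank $r$ of the log-odds matrix. In effect, the adversary can force order $nr$ useless edges on the statistician, and no more.

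### 1.1 Contributions

Our testing results assume bounded dynamic range, $k\ge2$, $np\ge C\log^3(nk)$, and the non-spiky alternatives of Section 2.1.

- We determine the critical threshold up to constants for every rank $2\le r\le n$ (Theorem 1). At full rank, the adversary multiplies its square by order $p^{-1/2}$, whatever test is used.
- We construct edge weights of small Euclidean norm that, with high probability, put large mass on any fixed member of a class of dense sets (Theorem 2). This holds even when the uniform part of the sample is much smaller than the VC dimension of the class.
- We give optimal tests based on convex programming for $r\le c\sqrt{np}$ and for $r\asymp n$ (Proposition 1).

### 1.2 Related Work

Rank centrality is due to Negahban, Oh and Shah [4]. Yang, Chen, Orecchia and Ma [5] introduced monotone adversaries and spectral reweighting to BTL estimation, following work on matrix completion [6]. The guarantees of [1, 2, 3, 5] assume that the BTL model holds. In community detection, a monotone adversary is known to shift the information-theoretic threshold [7].

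The closest testing result is that of Makur and Singh [8]. They obtain the squared threshold $1/(nk)$ on the complete graph and upper bounds on sufficiently regular fixed graphs. Our formula gives the same rate at $p=1$, and we borrow their use of detailed-balance residuals. Other work on testing fit includes [9, 10]. Low-rank log-odds matrices are a standard extension of BTL [11], and our spikiness condition is modeled on [12]. We know of no earlier testing threshold for comparisons under a semi-random adversary.

Several tools come from elsewhere. The norm bound in Theorem 2 adapts a level-set argument from optimal PAC learning [13]. We also use power iteration on fresh batches [14], sample splitting with orthogonalization [15], and the second moment method for testing [16].

### 1.3 Notation

Write $d=np$ and $N=\binom n2$. Pairs are denoted $e=(i,j)$ with $i<j$, and $w(F)=\sum_{e\in F}w_e$. For matrices, $\|\cdot\|$, $\|\cdot\|_{\mathrm F}$ and $\|\cdot\|_{\max}$ are the operator, Frobenius and entrywise maximum norms. Constants $c,C>0$ depend only on the parameters $h,s$ below and may change between lines. "With high probability" means with probability $1-o(1)$ as $n\to\infty$, uniformly in the remaining parameters.

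## 2 Problem Formulation

### 2.1 BTL Model and Low-Rank Alternatives

A comparison matrix $P$ has entries $p_{ij}\in(0,1)$ with $p_{ij}+p_{ji}=1$, where $p_{ij}$ is the probability that $j$ beats $i$. Its log-odds matrix $\operatorname{logit}P$ has entries $\log(p_{ij}/p_{ji})$. A positive vector $\nu$ defines the BTL matrix $P^\nu$ by $p^\nu_{ij}=\nu_j/(\nu_i+\nu_j)$, and $\operatorname{logit}P^\nu$ has rank at most two.

Fix $h\ge1$. Let $\Pi_h$ be the set of positive vectors with $\sum_i\pi_i=n$ and $\max_i\pi_i\le h\min_i\pi_i$, so that $1/h\le\pi_i\le h$. The distance to the BTL family is
$$\rho(P)=\inf_{\nu>0}\frac1n\|P-P^\nu\|_{\mathrm F}.$$
For a fixed spikiness parameter $s$, the hypotheses are
$$
\begin{aligned}
H_0&:\quad P=P^\pi\text{ for some }\pi\in\Pi_h,\\
H_1(\epsilon)&:\quad \operatorname{rank}(\operatorname{logit}P)\le r,\quad \rho(P)\ge\epsilon,\quad \min_{\pi\in\Pi_h}\|P-P^\pi\|_{\max}\le s\rho(P).
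\end{aligned}
$$
Taking $r=n$ removes the rank restriction. The last condition excludes, for example, a violation confined to one pair, which can go unobserved with probability $1-p$ however large $k$ is.

### 2.2 Semi-Random Observations and Minimax Risk

Each pair enters the edge set $\mathcal E$ independently with probability $q_{ij}\in[p,1]$, and each edge receives $k$ independent comparisons. The probabilities $q$ may depend on $P$. A possibly randomized test $\psi$ knows $n,p,k,r,h,s$, but not $q$. Define
$$\mathcal R(\epsilon)=\inf_\psi\Big\{\sup_{P\in H_0,\,q}\mathbb P(\psi=1)+\sup_{P\in H_1(\epsilon),\,q}\mathbb P(\psi=0)\Big\},\qquad \epsilon_{\mathrm{SR}}=\inf\{\epsilon:\mathcal R(\epsilon)\le\tfrac12\}.$$
The Erdős-Rényi threshold $\epsilon_{\mathrm{ER}}$ is defined in the same way with $q\equiv p$.

## 3 Main Results on the Critical Threshold

**Theorem 1 (Critical Threshold).** *Fix $h\ge1$ and $s\ge60$. There is a constant $C_0$ such that, whenever $k\ge2$, $2\le r\le n$ and $np\ge C_0\log^3(nk)$,*
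$$\epsilon_{\mathrm{SR}}^2\asymp\frac1{nk\sqrt p}\sqrt{1+\frac r{np}}\qquad\text{and}\qquad\epsilon_{\mathrm{ER}}^2\asymp\frac1{nk\sqrt p}.$$
*All constants depend only on $h$ and $s$.*

The proof is in Section 6. The rank has no effect under uniform sampling. Against the adversary, it begins to matter once it exceeds the base degree $np$. At $r=n$, the squared threshold is $1/(npk)$, and the loss is polynomial in $n$ whenever $p$ is polynomially small.

The loss comes entirely from not knowing $q$. If $q$ were known, keeping each edge with probability $p/q_{ij}$ would restore uniform sampling.

## 4 Main Results on Reweighting

### 4.1 Weights for a Class of Dense Sets

The reweightings in [1, 5, 6] look for weights that share a spectral property with the hidden Erdős-Rényi subgraph. Here we need weight on the unknown set of pairs where the model fails. For large $r$, some candidate sets can miss the observed graph altogether, so we cannot ask for weight on all of them at once. The next theorem gives a guarantee for each fixed set instead.

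**Theorem 2 (Reweighting for Set Systems).** *Let $\Omega$ be a set of size $N$, let $\delta\in(0,1]$, and let $V\ge1$ be an integer. Let $\mathcal F$ be a nonempty family of subsets of $\Omega$, each of size at least $\delta N$, such that*
$$|\{F\cap R:F\in\mathcal F\}|\le(44|R|/V)^V\quad\text{for all }R\subseteq\Omega\text{ with }|R|\ge V.\tag{1}$$
*For $p\in(0,1]$, put $m=\delta^2Np/4$. There is a rule assigning to each $\mathcal E\subseteq\Omega$ weights $w\in[0,1]^\Omega$ supported on $\mathcal E$, with the following properties.*

1. *For every $\mathcal E$, we have $\|w\|_2^2\le C_\delta(Np+V)$, where $C_\delta$ depends only on $\delta$.*
2. *If elements enter $\mathcal E$ independently with probabilities at least $p$, then each $F\in\mathcal F$ satisfies $\mathbb P(w(F)<m/8)\le4\exp(-m/8)$.*

The proof is in Section 7. By Sauer's lemma, (1) holds for every class of VC dimension at most $V$.

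We apply the theorem to the following class. Let $K_1\ge2$ be the constant in Lemma 3 below, and put $\delta=1/(2K_1^2)$. Let $\mathcal F_r$ consist of the sets $F(X)=\{(i,j):i<j,\ |X_{ij}|>1\}$, where $X$ is skew-symmetric and
$$\operatorname{rank}X\le r+2,\qquad\|X\|_{\max}\le K_1,\qquad\|X\|_{\mathrm F}^2\ge\tfrac32n^2.\tag{2}$$
Since $\|X\|_{\mathrm F}^2\le n^2+2K_1^2|F(X)|$, each such set has size at least $\delta N$.

Warren's theorem [17] states that $M\ge V$ real polynomials of degree at most $g$ in $V$ variables realize at most $(4\mathrm e gM/V)^V$ sign patterns in $\{\pm1\}^M$. Factoring $X$ makes each $X_{ij}^2-1$ a quartic in $V=2n(r+2)$ variables. Shrinking $X$ slightly removes zero signs without changing $F(X)$. Hence $\mathcal F_r$ satisfies (1) with this $V$.

### 4.2 Weighted Test Overview

The test has a budget parameter $D$, equal to $d+r$ unless stated otherwise. Let $L=\lceil C_L\log(nk)\rceil$ and $d_0=d/(3L)$. The constants $C_L,C_1,C_3$ are chosen in the proof.

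**Step 1 (Splitting).** Assign each edge independently to $\mathcal E_{\rm pil}$ or $\mathcal E_{\rm test}$, with probability $1/3$ each, or to one of the batches $\mathcal E_1,\dots,\mathcal E_L$, with probability $1/(3L)$ each. On each edge, form two independent empirical frequencies $Y^{(1)}_{ij},Y^{(2)}_{ij}$ from $\lfloor k/2\rfloor$ comparisons each. Set $Y^{(a)}_{ji}=1-Y^{(a)}_{ij}$.

**Step 2 (Pilot).** Let $\tilde\pi$ maximize over $\Pi_h$ the likelihood of $Y^{(1)}$ on $\mathcal E_{\rm pil}$. Reject if
$$\hat\Delta=\sum_{e\in\mathcal E_{\rm pil}}(Y_e^{(1)}-p_e^{\tilde\pi})(Y_e^{(2)}-p_e^{\tilde\pi})>C_1n\log n.$$

**Step 3 (Rank centrality on fresh batches).** On each $\mathcal E_t$, choose weights $v_e\in[0,1]$, using only the graph, with maximum weighted degree at most $2d_0$ and second-smallest Laplacian eigenvalue at least $d_0/2$. This is the reweighting of [1, 5]. If no such weights exist, reject. Let $\hat S_t^{(a)}$ be the row-stochastic matrix with off-diagonal entries $v_{ij}Y_{ij}^{(a)}/(4d_0)$, and put
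$$\hat\mu^{(a)}=\big(\hat S_1^{(a)}\cdots\hat S_L^{(a)}\big)^{\mathrm T}\mathbf 1,\qquad a=1,2.$$
Independence of the factors makes these estimates almost exactly unbiased under $H_0$.

**Step 4 (Test weights).** Apply Theorem 2 to $\mathcal E_{\rm test}$ and $\mathcal F_r$, with base rate $p/3$, to obtain $w$. Call $i$ *heavy* if $\sum_jw_{ij}^2>8\|w\|_2^2/(\delta n)$. At most $\delta n/4$ vertices are heavy. Set the weights at heavy vertices to zero, and let $W$ be the diagonal matrix of the resulting weights, indexed by $\mathcal E_{\rm test}$.

**Step 5 (Statistic).** For an array $Q$ with $Q_{ij}+Q_{ji}=1$, define the linear map
$$(M_Qx)_{ij}=x_iQ_{ij}-x_jQ_{ji},\qquad(i,j)\in\mathcal E_{\rm test}.$$
With $\tilde M=M_{P^{\tilde\pi}}$, define the symmetric matrix $H$ by
$$z^{\mathrm T}Hz=\min_{x\in\mathbb R^n}\big\{\|W^{1/2}(z-\tilde Mx)\|_2^2+d\|x\|_2^2\big\}.\tag{3}$$
This form satisfies $0\preceq H\preceq W$, and it discounts residuals that an error in the scores could explain. Put $R^{(a)}=M_{Y^{(a)}}\hat\mu^{(a)}$, and reject if
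$$T=R^{(1)\mathrm T}HR^{(2)}>C_3\sqrt{nD}/k.$$
If no step rejects, accept $H_0$.

Every step except Step 4 uses only linear algebra and convex programs of polynomial size. Step 4 can be simplified at both ends of the range of ranks.

**Proposition 1 (Efficient Weights).** *Under the assumptions of Theorem 1, the sum of the two worst-case error probabilities is at most $1/2$ in each of the following cases.*

1. *Step 4 starts from unit weights, $D=n$, and $\epsilon^2\ge C/(npk)$.*
2. *Step 4 starts from unit weights, $D=d$, the sampling is uniform, and $\epsilon^2\ge C/(nk\sqrt p)$.*
3. *Step 4 starts from weights in $[0,1]$ on $\mathcal E_{\rm test}$ whose weighted adjacency matrix $A_w$ minimizes $\|A_w-\frac p3\mathbf 1\mathbf 1^{\mathrm T}\|$, and $D=d$, $r\le c\sqrt{np}$, $\epsilon^2\ge C/(nk\sqrt p)$.*

The proof is in Section 8.

## 5 Conclusion

Under the assumptions of Theorem 1, honest extra comparisons make the BTL model harder to test precisely when the rank of the alternatives is of larger order than $np$. We have not found an efficient optimal test for $\sqrt{np}\ll r\ll n$. The thresholds for spiky alternatives, and for $np$ of order $\log n$, also remain open.

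## 6 Proof of Theorem 1

The constant $C_0$ is chosen last, and taking it large also forces $n$ to be large. We regard outcomes as generated for every pair, independently of the graph.

### 6.1 Upper Bound

Fix $q$ and a matrix $P$ from either hypothesis, and write $\rho=\rho(P)$. Fix $\pi\in\Pi_h$ with $\|P-P^\pi\|_{\max}\le s\rho$. Under $H_0$ we have $\rho=0$. We show that the test succeeds when the alternatives satisfy
$$\rho^2\ge C_4\frac{\sqrt{nD}}{ndk}\tag{4}$$
for a large constant $C_4$. For $D=d+r$, this is the claimed rate.

Write $M=M_P$ and $\beta_e=p_e-p_e^{\tilde\pi}$. We will use the identity
$$\big((M_Q-M_{Q'})x\big)_{ij}=(Q_{ij}-Q'_{ij})(x_i+x_j)\tag{5}$$
and three lemmas, which are proved in Sections 6.3–6.5.

**Lemma 1 (Pilot).** *There are constants $C_1,C_2$ such that the following statements hold with high probability. Under $H_0$, Step 2 does not reject. Under either hypothesis, if Step 2 does not reject, then*
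$$\rho^2\le C_2\frac{\log n}d\qquad\text{and}\qquad\sum_{e\in\mathcal E_{\rm test}}\beta_e^2\le C_2n\log n.\tag{6}$$

An alternative violating the first inequality is rejected with high probability, so we assume that inequality from now on. For large $C_0$, it makes $\rho$ as small as we wish and gives $\rho L\le1$.

**Lemma 2 (Moments of the Spectral Estimate).** *The weights in Step 3 exist with high probability. Conditionally on the split graph, when they exist, the mean $\bar\mu$ and covariance $\Sigma$ of $\hat\mu^{(a)}$ satisfy*
$$\|\bar\mu\|_\infty\le C,\qquad\|\bar\mu-\pi\|_2\le K_0\rho\sqrt n+(nk)^{-2},\qquad\|\Sigma\|\le\frac{CL}{dk},$$
*where $K_0$ depends only on $h,s$.*

**Lemma 3 (Witness Sets).** *Let $K=K_0+2$. There is a constant $K_1$ such that each alternative $P$ with sufficiently small $\rho$ has a family $\mathcal W(P)\subseteq\mathcal F_r$ of at most $\exp(Cn)$ sets with the following property. Whenever $\|\nu-\pi\|_2\le K\rho\sqrt n$ and $U_0\subseteq[n]$ has size at most $\delta n/2$, some $F\in\mathcal W(P)$ contains no pair meeting $U_0$ and satisfies*
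$$|\nu_ip_{ij}-\nu_jp_{ji}|\ge c\rho\quad\text{for all }(i,j)\in F.$$

Set $\mathcal W(P)=\emptyset$ under $H_0$. The family $\mathcal W(P)$ is deterministic, and pairs enter $\mathcal E_{\rm test}$ independently with probabilities at least $p/3$. Theorem 2 and a union bound show that, with probability at least $1-4\exp(Cn-cnd)$,
$$\|w\|_2^2\le CnD\qquad\text{and}\qquad w(F)\ge cnd\quad\text{for all }F\in\mathcal W(P).\tag{7}$$
The rest of the argument uses the choice of weights only through (7) and $D\ge d$.

Condition on the split graph and the pilot outcomes. We may assume that (6), (7) and the conclusions of Lemma 2 hold. The vectors $R^{(1)},R^{(2)}$ are now independent and identically distributed. The test outcomes are independent of $\hat\mu^{(a)}$, so by (5) their common mean and covariance are
$$z=M\bar\mu,\qquad\Gamma=\Lambda+M\Sigma M^{\mathrm T}.$$
Here $\Lambda$ is diagonal, with entries $\operatorname{Var}(Y^{(a)}_{ij})\,\mathbb E(\hat\mu^{(a)}_i+\hat\mu^{(a)}_j)^2\le C/k$. With $\phi=\|H^{1/2}\Gamma H^{1/2}\|_{\mathrm F}$, we get
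$$\mathbb ET=z^{\mathrm T}Hz,\qquad\operatorname{Var}T=\phi^2+2z^{\mathrm T}H\Gamma Hz\le\phi^2+2\phi\,\mathbb ET.\tag{8}$$

**Bounding the variance.** The Frobenius norm is monotone on positive semidefinite matrices, so
$$\phi\le\frac Ck\|w\|_2+\|\Sigma\|\,\|M^{\mathrm T}HM\|_{\mathrm F}.$$
Let $a_i=\sum_{e\ni i}W_{ee}\beta_e^2$. Evaluating (3) at $My$ with the choice $x=y$, and using (5), gives
$$y^{\mathrm T}M^{\mathrm T}HMy\le\sum_i(2a_i+d)y_i^2.$$
Heavy vertices were removed, so $\sum_{e\ni i}W_{ee}^2\le CD$ for every $i$. The Cauchy-Schwarz inequality, $|\beta_e|\le1$ and (6) yield $\sum_ia_i^2\le CDn\log n$. Therefore
$$\phi\le\frac Ck\Big(\sqrt{nD}+\frac Ld\sqrt{nD\log n}+L\sqrt n\Big)\le\frac{C\sqrt{nD}}k.\tag{9}$$

**The mean under $H_0$.** Since $M\pi=0$,
$$0\le\mathbb ET\le\|M(\bar\mu-\pi)\|_2^2\le2n(nk)^{-4}.$$
By (8), (9) and Chebyshev's inequality, Step 5 rejects with probability at most $0.1$ when $C_3$ is large.

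**The mean under $H_1$.** We claim that
$$\mathbb ET\ge cnd\rho^2.\tag{10}$$
Let $x$ attain the minimum in (3) for $z=M\bar\mu$. If $\|x\|_2^2\ge n\rho^2$, the penalty term gives (10).

Otherwise, put $\nu=\bar\mu-x$. Since (4) implies $\rho^2\ge1/(nk)$, Lemma 2 gives $\|\nu-\pi\|_2\le K\rho\sqrt n$. Let $U_0$ consist of the heavy vertices and those with $|x_i|>2\rho/\sqrt\delta$. Then $|U_0|\le\delta n/2$, so Lemma 3 provides a set $F$ avoiding $U_0$. By (5),
$$(z-\tilde Mx)_{ij}=(M\nu)_{ij}+\beta_{ij}(x_i+x_j).$$
Sum the weighted squares over $F\cap\mathcal E_{\rm test}$, where $W_{ee}=w_e$. The inequality $(a+b)^2\ge a^2/2-b^2$, together with (6) and (7), gives
$$z^{\mathrm T}Hz\ge c\rho^2w(F)-\frac{16\rho^2}\delta C_2n\log n\ge c'nd\rho^2.$$
This proves (10).

For large $C_4$, relations (4) and (8)–(10) show that Step 5 accepts with probability at most $0.1$. The sum of the error probabilities is thus at most $0.2+o(1)$, which proves the upper bound on $\epsilon_{\rm SR}$. The upper bound on $\epsilon_{\rm ER}$ is part 2 of Proposition 1.

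### 6.2 Lower Bound

Take disjoint sets $I,J\subseteq[n]$, with $|I|=\lfloor n/2\rfloor$ and $|J|\ge n/4$. Let $u_i,v_j$ be independent uniform signs, and set
$$p_{ij}=\tfrac12+\epsilon\,\zeta_{ij}u_iv_j\qquad(i\in I,\ j\in J).$$
All other pairs have $p_{ij}=1/2$ and $q_{ij}=p$. The variables $\zeta_{ij}\in\{0,1\}$ are independent of the signs. They and the remaining sampling probabilities are chosen in one of two ways.

*Construction A.* Take $J=[n]\setminus I$, $\zeta\equiv1$ and $q\equiv p$. The log-odds matrix has rank two.

*Construction B, for $r\ge8d$.* Put $b=\lceil n/r\rceil$. Let $J$ consist of $g=\lfloor n/(2b)\rfloor$ groups of size $b$, so that $|J|\ge n/2-b\ge n/4$. A *cell* is the set of $b$ pairs joining one $i\in I$ to one group. On each cell, let $\zeta$ be constant and equal to an independent fair bit. Set $q=p$ on cells with $\zeta=1$. On the other cells, set $q=\bar q=1/(2b)$, which satisfies $\bar q\ge r/(4n)\ge p$. The $I\times J$ block of the log-odds matrix has rank at most $g$, so the whole matrix has rank at most $2g\le r$.

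**Separation.** Call $(i,i',j,j')\in I^2\times J^2$ *cyclic* if $u_i=-u_{i'}$, $v_j=-v_{j'}$, and all four values of $\zeta$ equal one. The expected fraction of cyclic quadruples is at least $1/64-o(1)$. Changing one row variable $(u_i,\zeta_{i\cdot})$ or one $v_j$ changes this fraction by $O(1/n)$. By the bounded differences inequality, it exceeds $1/100$ with high probability.

For a cyclic quadruple, the four probabilities along $i\to j\to i'\to j'\to i$ all equal $1/2+\epsilon$ or all equal $1/2-\epsilon$. Along any cycle, a BTL matrix has an entry at most $1/2$ and an entry at least $1/2$. It therefore errs by at least $\epsilon$ on one of these four pairs.

It follows that every BTL matrix errs by at least $\epsilon$ on $|I||J|/400$ or more pairs, and so $\rho(P)\ge\epsilon/60$. Since $\|P-P^{\mathbf 1}\|_{\max}\le\epsilon$ and $s\ge60$, we have $P\in H_1(\epsilon/60)$ with high probability.

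**Indistinguishability.** Compare this mixture with the null mixture in which $P=P^{\mathbf 1}$ and $q$ has the same distribution. The graph has the same law under both. Let $x=4k\epsilon^2$, which will be at most one. Let $\zeta,\zeta'$ be independent draws from the posterior of $\zeta$ given the graph. Squaring the likelihood ratio gives
$$1+\chi^2=\mathbb E\prod_{(i,j)}(1+4\epsilon^2\zeta_{ij}\zeta'_{ij}\sigma_i\tau_j)^k\le\mathbb E\exp\Big(x\sum_{(i,j)}\zeta_{ij}\zeta'_{ij}\sigma_i\tau_j\Big).\tag{11}$$
The product and sum run over the observed edges in $I\times J$, and $\sigma_i,\tau_j$ are independent uniform signs. We also need the standard bound
$$\mathbb E\exp\Big(t\sum_{i\in I}\sigma_i\sum_{j\in J}\tau_j\Big)\le\mathbb E\exp\Big(\frac{nt^2}2\Big(\sum_j\tau_j\Big)^2\Big)\le(1-n^2t^2)^{-1/2},\qquad n|t|<1.\tag{12}$$

In Construction A, given the signs, each pair contributes to the right side of (11) the factor
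$$1+p\big(\exp(x\sigma_i\tau_j)-1\big)\le\exp(px\sigma_i\tau_j+px^2).$$
Thus $1+\chi^2\le\exp(n^2px^2)(1-n^2p^2x^2)^{-1/2}$. This is at most $1.1$ for $x=c/(n\sqrt p)$.

In Construction B, fix a cell $\mathcal C$. Let $A_{ij}$ be its edge indicators, $a$ its number of edges, and $\theta$ the posterior probability that its bit is one. Since $(1-\bar q)^b\ge1/2$, whenever $a\ge1$ we have
$$\theta\le\frac{p^a(1-p)^{b-a}}{\bar q^a(1-\bar q)^{b-a}}\le\frac{2p}{\bar q}.$$
By symmetry, $\kappa=\mathbb E[\theta^2A_{ij}]$ is the same for all cells and pairs, and $\kappa\le\mathbb E[\theta A_{ij}]=p/2$. Moreover, $a$ is stochastically dominated by a binomial variable of mean $1/2$, so $\mathbb E[a^2\exp(a)]\le C$.

Given the signs, the cells are independent. Using $\exp(y)-1\le y+y^2\exp|y|$, each contributes
$$1+\mathbb E\Big[\theta^2\Big(\exp\Big(x\sum_{\mathcal C}A_{ij}\sigma_i\tau_j\Big)-1\Big)\Big]\le\exp\Big(\kappa x\sum_{\mathcal C}\sigma_i\tau_j+\frac{Cx^2p^2}{\bar q^2}\Big).$$
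There are at most $nr$ cells. By (12),
$$1+\chi^2\le\exp(Cx^2n^3p^2/r)\,(1-n^2p^2x^2)^{-1/2},$$
which is at most $1.1$ for $x=c\sqrt{nr}/(n^2p)$.

In both constructions, the total variation distance is at most $\frac12\sqrt{0.1}$, so $\mathcal R(\epsilon/60)>1/2$. Construction A proves the lower bound on $\epsilon_{\rm ER}$, and that on $\epsilon_{\rm SR}$ for $r<8d$. Construction B covers $r\ge8d$. $\square$

### 6.3 Proof of Lemma 1

Suppose that $\Phi(\nu)=\sum_e\varphi_e(\nu)$ is a sum of independent random functions on $\Pi_h$. Suppose also that each is bounded by $C$, is $C$-Lipschitz in $\ell^\infty$, and satisfies $\mathbb E\varphi_e(\nu)^2\le C\,\mathbb E\varphi_e(\nu)$. Apply Bernstein's inequality on a $1/n$-net of size at most $(Cn)^n$. The discretization error is $O(n)$, so with high probability
$$|\Phi(\nu)-\mathbb E\Phi(\nu)|\le\tfrac12\mathbb E\Phi(\nu)+Cn\log n\quad\text{for all }\nu\in\Pi_h.\tag{13}$$

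Write $\beta_e(\nu)=p_e-p_e^\nu$, $\xi_e^{(a)}=Y_e^{(a)}-p_e$, and $\Delta(\nu)=\frac13\sum_eq_e\beta_e(\nu)^2$. Then (13) applies to both
$$\Phi_1(\nu)=\sum_{e\in\mathcal E_{\rm pil}}\beta_e(\nu)\big(\beta_e(\nu)+\xi_e^{(1)}+\xi_e^{(2)}\big)\quad\text{and}\quad\Phi_2(\nu)=\sum_{e\in\mathcal E_{\rm test}}\beta_e(\nu)^2,$$
and each has mean $\Delta(\nu)$. Furthermore, $\hat\Delta=\Phi_1(\tilde\pi)+\sum_{e\in\mathcal E_{\rm pil}}\xi_e^{(1)}\xi_e^{(2)}$. The last sum has mean zero and variance at most $N$, so its absolute value is at most $n\log n$ with high probability.

Under $H_0$, (13) also applies to the log-likelihood ratio of $\pi$ to $\nu$ in Step 2, divided by $\lfloor k/2\rfloor$. Indeed, on a pilot edge its summand is bounded by $C|\beta_e(\nu)|$, and has mean at least $2\beta_e(\nu)^2$ by Pinsker's inequality. The log-likelihood ratio is nonpositive at $\tilde\pi$, so $\Delta(\tilde\pi)\le Cn\log n$. Hence $\hat\Delta\le C_1n\log n$ for a suitable $C_1$.

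Under either hypothesis, $\hat\Delta\le C_1n\log n$ implies $\Delta(\tilde\pi)\le Cn\log n$, by (13) for $\Phi_1$. The first part of (6) follows from $\Delta(\tilde\pi)\ge nd\rho^2/6$. The second follows from (13) for $\Phi_2$. $\square$

### 6.4 Proof of Lemma 2

Each batch can be coupled to contain an Erdős-Rényi graph with edge probability $d_0/n$, where $d_0\ge C\log n$. By the scalar and matrix Chernoff bounds, this subgraph satisfies the degree and eigenvalue conditions of Step 3 with probability at least $1-n^{-3}$ (see [5]). A union bound over the $L\le n$ batches proves existence.

Condition on the split graph and drop the index $a$. Let $S_t=\mathbb E\hat S_t$, and let $S_t^\pi$ be the same matrix with $P^\pi$ in place of $P$. Write $\|x\|_*^2=\sum_ix_i^2/\pi_i$. The chain $S_t^\pi$ is lazy and reversible with respect to $\pi$, and its Dirichlet form satisfies
$$\sum_{i<j}\frac{v_{ij}}{4d_0}\frac{\pi_i\pi_j}{\pi_i+\pi_j}(f_i-f_j)^2\ge\frac1{16h^2}\min_{b\in\mathbb R}\sum_i\pi_i(f_i-b)^2.$$
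Thus $(S_t^\pi)^{\mathrm T}$ contracts $\|\cdot\|_*$ by the factor $1-2\gamma$ on vectors summing to zero, where $\gamma=1/(32h^2)$.

All absolute row and column sums of $S_t-S_t^\pi$ are at most $s\rho$. For $hs\rho\le\gamma$, it follows that $S_t^{\mathrm T}$ contracts the same subspace by $1-\gamma$. It also follows that $|S_t^{\mathrm T}\pi-\pi|\le hs\rho\,\pi$ entrywise.

Let $\mu_0=\mathbf 1$ and $\mu_t=\hat S_t^{\mathrm T}\mu_{t-1}$, with mean $\bar\mu_t$ and covariance $\Sigma_t$. Independence gives $\bar\mu_t=S_t^{\mathrm T}\bar\mu_{t-1}$. Since $\mathbf 1\le h\pi$ and $\rho L\le1$, we have $0\le\bar\mu_t\le h(1+hs\rho)^t\pi\le C\mathbf 1$. Also,
$$\|\bar\mu_t-\pi\|_*\le(1-\gamma)\|\bar\mu_{t-1}-\pi\|_*+C\rho\sqrt n.$$
Iterating gives the second claim when $C_L$ is large.

For the covariance, let $\mathbf e_i$ be the standard basis vectors and observe that
$$(\hat S_t-S_t)^{\mathrm T}\mu=\sum_{(i,j)\in\mathcal E_t}\frac{v_{ij}}{4d_0}\,(Y_{ij}-p_{ij})(\mu_i+\mu_j)(\mathbf e_j-\mathbf e_i).$$
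The errors $Y_{ij}-p_{ij}$ are centered, have variance at most $C/k$, and are independent of each other and of $\mu_{t-1}$. The Laplacian with weights $v_e^2$ has norm at most $4d_0$. Hence
$$\Sigma_t\preceq S_t^{\mathrm T}\Sigma_{t-1}S_t+\frac C{d_0k}(1+\|\Sigma_{t-1}\|)I.$$
Put $\omega_t=\|\operatorname{diag}(\pi)^{-1/2}\Sigma_t\operatorname{diag}(\pi)^{-1/2}\|$. The coordinates of $\mu_{t-1}-\bar\mu_{t-1}$ sum to zero, so the contraction gives
$$\omega_t\le(1-\gamma)^2\omega_{t-1}+\frac C{d_0k}(1+\omega_{t-1}).$$
Since $\omega_0=0$ and $d_0$ is large, $\omega_t\le C/(d_0k)$ for all $t$. $\square$

### 6.5 Proof of Lemma 3

Let $K'$ be a large constant and $\eta$ a small one. Given $\nu$, put $U=\{i:|\nu_i-\pi_i|\le K'\rho\}$, so that $|U^c|\le(K/K')^2n$. Off $U$, set $\nu_i'=\pi_i$. On $U$, obtain $\nu_i'-\pi_i$ by rounding $\nu_i-\pi_i$ toward zero to a multiple of $\eta\rho$. There are at most $\exp(Cn)$ possible triples $(U,U_0,\nu')$.

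For small $\rho$, we have $1/(2h)\le\nu_i'\le2h$. The errors $E_{ij}=|p_{ij}-p_{ij}^{\nu'}|$ therefore satisfy
$$E_{ij}\le s\rho+C\big(|\nu_i'-\pi_i|+|\nu_j'-\pi_j|\big).$$
Ordered pairs meeting $U^c$ contribute at most $C|U^c|n(s^2+K^2)\rho^2$ to $\|E\|_{\mathrm F}^2$. Choose $K'$ so that this is at most $n^2\rho^2/2$. The definition of $\rho$ gives $\|E\|_{\mathrm F}^2\ge n^2\rho^2$, and hence $\sum_{i,j\in U}E_{ij}^2\ge n^2\rho^2/2$.

Let $X$ equal $(\operatorname{logit}P-\operatorname{logit}P^{\nu'})/(2\rho)$ on $U\times U$ and zero elsewhere. It is skew-symmetric and has rank at most $r+2$. All probabilities involved are bounded away from zero and one, so on $U\times U$,
$$2E_{ij}/\rho\le|X_{ij}|\le C_hE_{ij}/\rho,$$
where $C_h$ depends only on $h$. Consequently $\|X\|_{\mathrm F}^2\ge2n^2$, and $\|X\|_{\max}\le K_1$ for a constant $K_1\ge2$.

Now set the rows and columns in $U_0$ to zero. This lowers $\|X\|_{\mathrm F}^2$ by at most $\delta n^2K_1^2=n^2/2$, so (2) holds. The set $F=F(X)$ belongs to $\mathcal F_r$, avoids $U_0$, and is determined by $(U,U_0,\nu')$. Let $\mathcal W(P)$ be the collection of these sets.

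On $F$ we have $E_{ij}\ge\rho/C_h$, and therefore
$$|\nu_ip_{ij}-\nu_jp_{ji}|\ge(\nu_i'+\nu_j')E_{ij}-\eta\rho\ge\Big(\frac1{hC_h}-\eta\Big)\rho.$$
Taking $\eta=1/(2hC_h)$ completes the proof. $\square$

## 7 Proof of Theorem 2

**Construction.** Let $B\subseteq\Omega$ be an auxiliary random set containing each element independently with probability $\alpha=\delta/4$. Call $B$ *small* if $|B|\le\delta N/2$. By Markov's inequality, this has probability at least $1/2$. For small $B$, define
$$\langle u,u'\rangle_B=\sum_{e\in\mathcal E\cap B}u_eu'_e+p\sum_{e\notin B}u_eu'_e.$$
This form uses the observed edges inside $B$ and only the guaranteed rate $p$ outside it.

Let $u^B$ minimize $\langle u,u\rangle_B$ over the convex hull of $\{\mathbf 1_F:F\in\mathcal F\}$. Break ties using only $B$ and $\mathcal E\cap B$, and let $Q_B$ be the minimum value. Every point of the hull has mass at least $\delta N/2$ outside $B$, so the Cauchy-Schwarz inequality gives $Q_B\ge m$. First-order optimality gives
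$$\langle u^B,\mathbf 1_F\rangle_B\ge Q_B\qquad\text{for all }F\in\mathcal F.\tag{14}$$
Put $w^B=(m/Q_B)u^B$ for small $B$, and $w^B=0$ otherwise. The final weights are
$$w_e=\mathbf 1\{e\in\mathcal E\}\,\mathbb E_B[w_e^B]\in[0,1].$$

**Mass on a fixed set.** Fix $F\in\mathcal F$ and a small $B$. Conditioning on $\mathcal E\cap B$ fixes $w^B$, while the elements outside $B$ still enter $\mathcal E$ independently with probabilities at least $p$. By (14), $w^B(F\cap\mathcal E)$ is then a sum of independent $[0,1]$-valued variables whose total mean is at least $m$. By Chernoff's bound, it is below $m/2$ with probability at most $\exp(-m/8)$.

Apply Fubini's theorem and Markov's inequality. With probability at least $1-4\exp(-m/8)$ over $\mathcal E$, the small sets $B$ with $w^B(F\cap\mathcal E)<m/2$ have total probability at most $1/4$. On this event,
$$w(F)\ge\Big(\frac12-\frac14\Big)\frac m2=\frac m8.$$

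**Euclidean norm.** Now fix $\mathcal E$. The part of the weight assigned inside $B$ is $g_e=\mathbb E_B[w_e^B\mathbf 1\{e\in\mathcal E\cap B\}]$. For small $B$, we have $\sum_{e\in\mathcal E\cap B}(w_e^B)^2\le m^2/Q_B\le m$. Jensen's inequality gives $\|g\|_2^2\le m$.

To compare $w$ with $g$, fix $R\subseteq\mathcal E$ with $|R|\ge V$, and set
$$Z_R=\max_{F\in\mathcal F}\Big(|F\cap R|-\frac2\alpha|F\cap R\cap B|\Big)_+.$$
Every fixed set $A$ satisfies
$$\mathbb E_B\exp\Big(\frac\alpha2|A|-|A\cap B|\Big)=\Big[\mathrm e^{\alpha/2}\big(1-\alpha(1-\mathrm e^{-1})\big)\Big]^{|A|}\le1.$$
Summing over the distinct sets $F\cap R$ and using (1), we obtain $\mathbb E_B\exp(\alpha Z_R/2)\le1+(44|R|/V)^V$. By Jensen's inequality,
$$\mathbb E_BZ_R\le\frac{2V}\alpha\log\frac{88|R|}V.$$
Each $w^B$ is a convex combination of zero and the indicators $\mathbf 1_F$, so $w^B(R)\le\frac2\alpha w^B(R\cap B)+Z_R$. Averaging over $B$ yields
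$$w(R)-\frac2\alpha g(R)\le\frac{2V}\alpha\log\frac{88|R|}V.\tag{15}$$

Let $y_1\ge y_2\ge\cdots$ be the positive coordinates of $w-2g/\alpha$. Each is at most one. For $j\ge V$, applying (15) to the $j$ largest coordinates gives $y_j\le\frac{2V}{\alpha j}\log(88j/V)$. Thus
$$\sum_jy_j^2\le V+\frac4{\alpha^2}\sum_{j>V}\frac{V^2}{j^2}\log^2\frac{88j}V\le C_\delta V.$$
We conclude that $\|w\|_2\le\frac2\alpha\sqrt m+\sqrt{C_\delta V}$, which proves the first property. $\square$

## 8 Proof of Proposition 1

By Section 6.1, it suffices to verify (7) with high probability for the stated value of $D$. Condition (4) then gives the stated rates.

With unit weights, each $F\in\mathcal F_r$ has $\mathbb Ew(F)\ge\delta Np/3$. Chernoff's bound and a union bound over $\mathcal W(P)$ give the second part of (7). For the first part, $\|w\|_2^2=|\mathcal E_{\rm test}|$ is always at most $n^2$, and under uniform sampling it is at most $nd$ with high probability. This proves parts 1 and 2.

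For part 3, we use [18, Theorem 5.2]. It implies that the adjacency matrix $A$ of an Erdős-Rényi graph with edge probability $p'\ge(\log n)/n$ satisfies $\|A-\mathbb EA\|\le C\sqrt{np'}$ with probability at least $1-1/n$. The graph $\mathcal E_{\rm test}$ can be coupled to contain such a graph with $p'=p/3$. Hence, with high probability, the minimizing weights satisfy
$$\Big\|A_w-\frac p3\mathbf 1\mathbf 1^{\mathrm T}\Big\|\le C\sqrt d.$$
In particular, $\|w\|_2^2\le\frac12\mathbf 1^{\mathrm T}A_w\mathbf 1\le Cnd$.

Let $X$ satisfy (2), and put $Z_{ij}=X_{ij}^2-1$. The matrix $Z$ has rank at most $(r+2)^2+1$ and Frobenius norm at most $K_1^2n$, so its nuclear norm is at most $Crn$. Its entries sum to at least $n^2/2$. They are at most $K_1^2$ on the pairs of $F(X)$ and nonpositive elsewhere. Therefore
$$2K_1^2\,w(F(X))\ge\langle A_w,Z\rangle\ge\frac{nd}6-Crn\sqrt d\ge\frac{nd}{12}$$
when $r\le c\sqrt d$. This proves (7). $\square$
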